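# Near Optimality of Heuristic Rational Agents: When the Condition Number Matters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network take turns, in random order, minimizing a smooth strongly convex cost over their own variables. Each action carries a zero-mean error of variance at most $\sigma^2$. Eksin and Ribeiro showed that the optimality gap almost surely has lower limit at most $\kappa NM\sigma^2/2$, where $N$ is the number of agents, $M$ the Lipschitz constant of the gradient, and $\kappa$ the condition number. It is shown here that for scalar variables, and errors that are symmetric or bounded by $\sigma$, the factor $\kappa$ can be deleted. The resulting bound is attained. For scalar variables coupled through their differences, the bound $NM\sigma^2$ holds under the variance condition alone. For variables of any dimension, a bound is derived that is strictly smaller than the known one whenever $\kappa>1$. Networks with two-dimensional variables attain it within a factor of 16, so the dependence on $\kappa$ cannot be removed beyond the scalar case.**

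***Index Terms*—Almost sure recurrence, condition number, coordinate descent, distributed optimization, noisy best response.**

## I. Introduction

Many social, biological, and sensor networks can be described by a global cost that agents reduce through local decisions. These decisions are seldom exact. Eksin and Ribeiro [1] call an agent *heuristic rational* if its action equals the locally optimal one in expectation. Their main theorem concerns $N$ such agents, an $m$-strongly convex cost with $M$-Lipschitz gradient, and errors of variance at most $\sigma^2$. It states that, with probability 1, the optimality gap keeps approaching or falling below

$$\Gamma_0:=\kappa\,\frac{NM\sigma^2}{2},\qquad \kappa:=\frac Mm. \tag{1}$$

The factor $NM\sigma^2/2$ is the price of $N$ errors and is paid even by agents that do not interact. The factor $\kappa$ can be far larger. For opinion propagation along a line it is of order $N^2$.

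Later analyses of inexact coordinate methods contain a similar factor. For additive errors in the block subproblems, Tappenden, Richtárik, and Gondzio [2] obtain an accuracy threshold inversely proportional to the strong convexity constant. For quadratic problems with persistent errors, the bounds of Loizou and Richtárik [3] deteriorate as the smallest nonzero eigenvalue decreases. Lei and Shanbhag [4] prove convergence of asynchronous inexact best responses when the errors vanish. Sharper information is available for linear updates, where second moments can be computed exactly [5]. In particular, for quadratic costs with suitably scaled Gaussian errors the dynamics is a Gibbs sampler [6], whose stationary mean cost does not involve $\kappa$. These calculations rely on linearity. We know of no earlier result that decides whether $\kappa$ belongs in (1) for general convex costs.

The goal of this paper is to address that question. The answer depends on the dimension of the local variables.

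(i) For scalar variables, and errors that are symmetric or bounded by $\sigma$, the level (1) can be replaced by $NM\sigma^2/2$. This constant is optimal (Theorem 2).

(ii) For scalar variables and errors subject only to the variance bound, there is a level that depends on each agent's own curvature and not on $m$. If neighbors are coupled through their differences, the level is at most $NM\sigma^2$ (Theorem 3).

(iii) In every dimension, (1) can be strictly reduced when $\kappa>1$ (Theorem 1). In dimension two the reduced level is optimal up to an absolute constant, and its worst case grows linearly in $\kappa$ (Proposition 1).

Result (i) is the main contribution. It cannot come from an expected descent inequality of the kind used in [1], because the time-averaged gap can be of order $\kappa$ under the same hypotheses (Proposition 2). We instead study the accumulation points of a trajectory. A geometric argument shows that one of them has a coordinate within one error width of its optimal value. We fix that coordinate and repeat the argument with the remaining agents.

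The paper first introduces the model and two applications (Section II). It then treats variables of arbitrary dimension (Section III) and scalar variables (Section IV). Worst case networks follow (Section V), and we close with the questions that remain open (Section VI).

## II. Heuristic Rational Updates

Consider $N$ agents on an undirected graph with edge set $E$. Agent $i$ controls a variable $x_i$ in a nonempty closed convex set $\mathcal X_i\subseteq\mathbb R^n$. Write $\mathcal X:=\prod_i\mathcal X_i$, and let $(u,x_{-i})$ denote the configuration $x$ with $x_i$ replaced by $u$. The global cost is a sum of convex terms,

$$f(x):=\sum_{i}f_{0i}(x_i)+\sum_{\{i,j\}\in E}f_{ij}(x_i,x_j). \tag{2}$$

The rational action of agent $i$ is

$$b_i(x):=\operatorname*{argmin}_{u\in\mathcal X_i}f(u,x_{-i}), \tag{3}$$

which depends only on the variables of its neighbors. The process starts at a given $x(0)\in\mathcal X$. At step $k$, one agent $i_k$ becomes active and sets

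$$x_{i_k}(k+1)=b_{i_k}(x(k))+\xi_k\in\mathcal X_{i_k}. \tag{4}$$

The other variables do not change. Let $\mathcal F_k$ be the history up to $x(k)$, and let $\mathcal G_k$ also include $i_k$.

*Definition 1 ([1]):* The updates (4) are heuristic rational if $\mathbb E[\xi_k\mid\mathcal G_k]=0$ for all $k$.

All updates in this paper are heuristic rational. The law of $\xi_k$ may depend on the whole history. With $x^*$ the minimizer of $f$ on $\mathcal X$ and $p^*:=f(x^*)$, the optimality gap is

$$F_k:=f(x(k))-p^*. \tag{5}$$

We bound $\liminf_k F_k$. Such a bound also applies to the best gap $\lim_k\min_{l\le k}F_l$ considered in [1, Theorem 1]. Our upper bounds do not use the pairwise form (2), while all our worst case examples have this form. The following applications are adapted from [1].

### A. Opinion Propagation

Opinions are scalars, and neighbors pay a convex penalty $f_{ij}=u_{ij}(x_i-x_j)$ for disagreeing. Penalties on edges to stubborn agents, whose opinions are fixed, are included in $f_{0i}$. The error $\xi_k$ represents an imprecise guess of the best compromise.

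### B. Quantized Field Estimation

Sensor $i$ estimates a scalar field value, and $f$ is the negative log posterior of a Markov random field. The sensor rounds its rational action at random to one of the two adjacent points of a grid of step $\Delta$, preserving the mean. The error is then state dependent and generally asymmetric, but it lies in an interval of length $\Delta$.

## III. Near Optimality in Arbitrary Dimension

We work with the assumptions of [1]. We take the first two to hold on all of $\mathbb R^{nN}$, and we state the last in the conditional form in which it is used there.

**(A1) Strong convexity.** The cost $f$ is differentiable and $m$-strongly convex, with $m>0$.

**(A2) Lipschitz gradients.** The gradient $\nabla f$ is $M$-Lipschitz.

**(A3) Random activation.** For all $i$ and $k$, $\mathrm P(i_k=i\mid\mathcal F_k)=1/N$.

**(A4) Bounded variance.** For some $\sigma>0$ and all $k$, $\mathbb E[\|\xi_k\|^2\mid\mathcal G_k]\le\sigma^2$.

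We also use the curvature seen by a single agent. Let $m\le\mu_i\le L_i\le M$ be such that every function $f(\cdot,x_{-i})$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient. This is not a further assumption, since $\mu_i=m$ and $L_i=M$ always qualify. Put $\mu:=\min_i\mu_i$, $L:=\max_iL_i$, and

$$\Gamma:=\frac{N\sigma^2}{2}\left[2L-m+\frac{(L-\sqrt{L\mu})^2}{m}\right]. \tag{6}$$

The first lemma tracks a combination of the gap and the squared distance to $x^*$. This device is due to Nesterov [7], who used it for coordinate gradient steps. Here the weights are chosen to accommodate exact minimization.

*Lemma 1:* Define $c:=\sqrt{L\mu}-m$, $\theta:=[(L-c)^2/m+c]/L$, and

$$V(x):=\theta\,(f(x)-p^*)+\frac c2\|x-x^*\|^2 .$$

If (A1)–(A4) hold, then $V\ge0$ and

$$\mathbb E[V(x(k+1))\mid\mathcal F_k]\le V(x(k))-\frac{F_k-\Gamma}{N}. \tag{7}$$

*Proof:* Write $\nu:=\sqrt{L\mu}$ and $\delta:=L-\mu$. We have $c\ge0$ and $L-c\ge m$, so $\theta\ge1$ and $V\ge0$. Fix $x\in\mathcal X$ and an agent $i$, and set

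$$b:=b_i(x),\quad d:=x_i-b,\quad e:=x_i-x_i^*,\quad v:=\nabla_if(b,x_{-i}).$$

Optimality of $b$ means that $v^T(u-b)\ge0$ for all $u\in\mathcal X_i$. Taking $u=x_i$ and $u=x_i^*$ gives

$$v^Td\ge0,\qquad v^Te\le v^Td. \tag{8}$$

The function

$$\psi(z):=f(b+z,x_{-i})-f(b,x_{-i})-v^Tz-\frac\mu2\|z\|^2$$

is convex, has $\delta$-Lipschitz gradient, and has minimum $\psi(0)=0$. Hence $q:=\nabla\psi(d)$ satisfies $\|q\|^2\le\delta\,q^Td$ and $\|q\|^2\le2\delta\,\psi(d)$ [8, Theorem 2.1.5]. We can therefore write $\|q\|=s\delta\|d\|$ with $s\in[0,1]$, and

$$\psi(d)\ge\tfrac12s^2\delta\|d\|^2,\qquad s^2\delta\|d\|^2\le q^Td\le s\delta\|d\|^2. \tag{9}$$

In the first part of the proof we show that

$$\frac1m\|q+(\mu-c)d\|^2\le\left[\theta(\mu+s^2\delta)-c\right]\|d\|^2. \tag{10}$$

Let $a=2$ if $c\ge\mu$ and $a=1$ otherwise. By (9), it suffices that

$$Q(s):=\frac{s^2\delta^2+2(\mu-c)\delta s^a+(\mu-c)^2}{m}+c-\theta(\mu+s^2\delta)$$

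be nonpositive on $[0,1]$. The definition of $\theta$ gives $Q(1)=0$. Since $c^2+mc=c\nu$, it also gives $\theta=w(L)$, where $w(t):=(t-2c+c\nu/t)/m$.

If $c\ge\mu$, then $Q$ is affine in $s^2$, and

$$Q(0)=\mu\,[w(\mu)-w(L)]=-\frac{\mu\delta}{m}\left(1-\frac c\nu\right)\le0.$$

If $c<\mu$, then $Q'$ is affine and $Q'(0)\ge0$. Moreover $Q'(1)=2\delta[(L-c)/m-w(L)]\ge0$ because $\nu\le L$, so $Q$ is nondecreasing. In both cases $Q\le0$ on $[0,1]$, which proves (10).

For the second part, note that $\nabla_if(x)=v+cd+z$ with $z:=q+(\mu-c)d$. Use $z^Te-\frac m2\|e\|^2\le\|z\|^2/2m$, together with (8)–(10) and $\theta\ge1$, to obtain

$$\begin{aligned}\nabla_if(x)^Te-\frac m2\|e\|^2&\le\theta\left[v^Td+\frac\mu2\|d\|^2+\psi(d)\right]+c\,d^Te-\frac c2\|d\|^2\\&=V(x)-V(b,x_{-i}).\end{aligned} \tag{11}$$

By (A1), the sum over $i$ of the left side is at least $f(x)-p^*$. By (A3), a rational action thus lowers $V$ by at least $F_k/N$ on average. The gradient of $V$ in one agent's variable is $(\theta L+c)$-Lipschitz, so the zero-mean error adds at most $(\theta L+c)\sigma^2/2$ in expectation. Substituting $\theta$ and $c$ shows that this equals $\Gamma/N$. ■

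*Theorem 1:* If (A1)–(A4) hold, then

$$\liminf_{k\to\infty}F_k\le\Gamma\quad\text{a.s.},\qquad\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[F_k]\le\Gamma. \tag{12}$$

*Proof:* Taking expectations in (7) and summing gives

$$\mathbb E[V(x(K))]+\frac1N\sum_{k<K}\mathbb E[F_k]\le V(x(0))+\frac{K\Gamma}{N}, \tag{13}$$

which implies the second claim. For the first, fix $k_0$ and $\epsilon>0$, and let $T$ be the first time $k\ge k_0$ with $F_k\le\Gamma+\epsilon$. By (7), the process $V(x(k\wedge T))+(\epsilon/N)(k\wedge T-k_0)$, $k\ge k_0$, is a supermartingale. Therefore $\mathbb E[T-k_0]\le N\,\mathbb E[V(x(k_0))]/\epsilon<\infty$. Thus $T$ is almost surely finite, simultaneously for all $k_0$ and all rational $\epsilon>0$. ■

Even the least informative choice, $\mu=m$ and $L=M$, improves on (1) for every $\kappa>1$, since then

$$\Gamma_0-\Gamma=\frac{Nm\sigma^2}{2}(\sqrt\kappa-1)^2(2\sqrt\kappa+1).$$

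More generally, (6) shows that a small $m$ matters only to the extent that the local curvatures vary. If $\mu=L$, then $\Gamma\le NL\sigma^2$ for every $m$.

## IV. Near Optimality With Scalar Variables

In this section $n=1$, so each $\mathcal X_i$ is a closed interval. For the main result we need errors that can be of moderate size in either direction.

**(A5) Error width.** There is $\tau>0$ such that, almost surely for every $k$, the conditional law of $\xi_k$ given $\mathcal G_k$ satisfies at least one of the following:

- (a) $\mathbb E[\xi_k^2\mid\mathcal G_k]\le\tau\,\mathbb E[|\xi_k|\mid\mathcal G_k]$;
- (b) the law is symmetric and $\mathbb E[\xi_k^2\mid\mathcal G_k]\le\tau^2$.

Symmetric errors obeying (A4) satisfy (b) with $\tau=\sigma$. Writing $t_\pm:=\max(\pm t,0)$, a zero-mean error has $\mathbb E\xi_+=\mathbb E\xi_-=\mathbb E|\xi|/2$. If it lies in $[-l,r]$, then $\mathbb E\xi^2\le(l+r)\mathbb E|\xi|/2$. So (a) covers all errors confined to an interval of length $2\tau$, which may depend on the history. It also covers every fixed nondegenerate zero-mean law of finite variance, with $\tau=\mathbb E\xi^2/\mathbb E|\xi|$.

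*Theorem 2:* If $n=1$ and (A1)–(A5) hold, then

$$\liminf_{k\to\infty}F_k\le\frac{\tau^2}{2}\sum_{i=1}^NL_i\le\frac{NM\tau^2}{2}\quad\text{a.s.} \tag{14}$$

In particular, if the errors are conditionally symmetric or bounded in magnitude by $\sigma$, then $\liminf_kF_k\le\Gamma_0/\kappa$ almost surely.

The bound is attained for every $N$, $\tau$, and $L_1,\dots,L_N$. Take $f(x)=\sum_iL_ix_i^2/2$, equiprobable errors $\pm\tau$, and $x_i(0)=\tau$. Then $F_k=\frac{\tau^2}{2}\sum_iL_i$ for all $k$.

The proof rests on three lemmas. The first two reduce the theorem to a deterministic statement. Call a compact interval $I$ *attainable* if for every $\epsilon>0$ there is $p>0$ such that

$$\mathrm P(\operatorname{dist}(\xi_k,I)\le\epsilon\mid\mathcal G_k)\ge p\quad\text{a.s., for all }k.$$

*Lemma 2:* Under (A4), the interval $\{t:t^2+\alpha t\le\sigma^2\}$ is attainable for every $\alpha\in\mathbb R$. Under (A5), every compact interval that contains $0$ and has length at least $2\tau$ is attainable.

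*Proof:* Write the interval as $[-l,r]$ and let $P$ be the probability of $\xi_k\in[-l-\epsilon,r+\epsilon]$. All probabilities and expectations are conditional on $\mathcal G_k$.

In the first case $lr=\sigma^2$. The function $\chi(t):=(t+l+\epsilon)(t-r-\epsilon)$ is nonnegative outside the enlarged interval and at least $-(l+r+2\epsilon)^2/4$ inside it. Since $\mathbb E\chi(\xi_k)\le\sigma^2-(l+\epsilon)(r+\epsilon)\le-\epsilon^2$, we get $P\ge4\epsilon^2/(l+r+2\epsilon)^2$.

In the second case we may assume $l+r=2\tau$. Under (a), take $\chi(t):=t^2-(r+\epsilon)t_+-(l+\epsilon)t_-$. This is nonnegative outside the enlarged interval and at least $-(2\tau+\epsilon)^2/4$ inside it. Hence

$$-\tfrac14(2\tau+\epsilon)^2P\le\mathbb E\chi(\xi_k)=\mathbb E\xi_k^2-(\tau+\epsilon)\mathbb E|\xi_k|\le-\epsilon\,\mathbb E|\xi_k|\le-\epsilon^2(1-P),$$

which bounds $P$ away from zero. Under (b), one of $l,r$ is at least $\tau$. Symmetry and Chebyshev's inequality give $P\ge\frac12[1-\tau^2/(\tau+\epsilon)^2]$. ■

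Let $\mathcal K\subseteq\mathcal X$ be the random closed set of accumulation points of the sequence $x(k)$. By continuity of $f$,

$$\liminf_{k\to\infty}F_k\le f(x)-p^*\quad\text{for every }x\in\mathcal K. \tag{15}$$

*Lemma 3:* Let $n=1$ and assume (A1)–(A4). Almost surely, $\mathcal K$ is nonempty and has the following property. For every $x\in\mathcal K$, every agent $i$, and every attainable interval $I$, there is $t\in I$ with $(b_i(x)+t,x_{-i})\in\mathcal K$.

*Proof:* The set is nonempty by Theorem 1, because $f$ has bounded sublevel sets.

Consider an agent $i$, an open ball $U$ with rational center and radius, and a compact interval $I'$ with rational endpoints whose interior contains an attainable interval. There are countably many such triples. Whenever $x(k)\in U$, the event

$$A_k:=\{x(k)\in U,\ i_k=i,\ \xi_k\in I'\}\in\mathcal F_{k+1}$$

has probability at least $p/N$ given $\mathcal F_k$, for a fixed $p>0$. Lévy's extension of the Borel–Cantelli lemma [9] states that, almost surely, $A_k$ occurs infinitely often if $\sum_k\mathrm P(A_k\mid\mathcal F_k)=\infty$. So almost surely, for all triples at once, infinitely many visits to $U$ imply infinitely many occurrences of $A_k$.

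Given $x$, $i$, and $I$, shrink $U$ to $x$ and $I'$ to $I$. This produces a subsequence along which $x(k)\to x$, $i_k=i$, and $\xi_k\to t$ for some $t\in I$. The map $b_i$ is continuous by (A1) and (A2). Hence $x(k+1)\to(b_i(x)+t,x_{-i})$ along this subsequence. ■

The next lemma is the core of the argument. Its part (ii) fixes one coordinate at a time, in the spirit of Babai's nearest plane rounding [10]. The difficulty is that we cannot choose the values of the coordinates, since we must stay in $\mathcal K$. Part (i) shows that some coordinate always takes a suitable value.

*Lemma 4:* Let $n=1$, assume (A1) and (A2), and let $\mathcal K\subseteq\mathcal X$ be any nonempty closed set. Suppose that for every $x\in\mathcal K$, every $i$, and every compact interval $J\ni b_i(x)$ of length at least $2\tau$, there is $t\in J$ with $(t,x_{-i})\in\mathcal K$. Then the following hold.

(i) If $J_1,\dots,J_N$ are compact intervals of length at least $2\tau$ with $x_j^*\in J_j$ for all $j$, then $x_j\in J_j$ for some $x\in\mathcal K$ and some $j$.

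(ii) Some $x\in\mathcal K$ satisfies $f(x)\le p^*+\frac{\tau^2}{2}\sum_iL_i$.

*Proof:* We prove both statements together by induction on $N$. For $t\in\mathcal X_j$ define the convex function

$$\phi_j(t):=\min\{f(y):y\in\mathcal X,\ y_j=t\},$$

whose minimum is $\phi_j(x_j^*)=p^*$. Suppose $t$ is the $j$th coordinate of a point of $\mathcal K$. Fixing $x_j=t$ does not alter the rational actions of the other agents. The *slice* $\mathcal K\cap\{x_j=t\}$ therefore satisfies the hypotheses with $N-1$ agents and optimal value $\phi_j(t)$. By (ii) for $N-1$ agents, it contains a point $x$ with

$$f(x)\le\phi_j(t)+\frac{\tau^2}{2}\sum_{i\ne j}L_i. \tag{16}$$

For $N=1$, (16) holds trivially.

*Statement (i).* For $N=1$ this is the hypothesis, because $b_1(x)=x^*$. Let $N\ge2$ and suppose that

$$x_j\notin J_j\quad\text{for all }x\in\mathcal K\text{ and all }j. \tag{17}$$

Define

$$\gamma:=\inf\{\phi_j(x_j):x\in\mathcal K,\ 1\le j\le N\}.$$

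We first check that the infimum is attained. Choose an index $i$ and points $x^r\in\mathcal K$ with $\phi_i(x^r_i)\to\gamma$. By (16), we can replace each $x^r$ within its slice so that $f(x^r)$ stays bounded. Let $y^r$ attain the minimum defining $\phi_i(x_i^r)$. Both sequences are bounded by (A1). Along a subsequence they converge to $x\in\mathcal K$ and $y\in\mathcal X$, with $x_i=y_i=:t$ and $f(y)=\gamma$. Since $\phi_i(t)\ge\gamma$, the point $y$ minimizes $f$ on $\mathcal X\cap\{x_i=t\}$.

By (17), $t\ne x_i^*$, so $y\ne x^*$. The point $y$ satisfies the first order optimality condition in every coordinate other than $i$. As $\mathcal X$ is a product and $y$ is not optimal, the condition fails in coordinate $i$. A feasible change of $y_i$ alone thus makes the cost smaller than $\gamma$. This change preserves the other coordinates, so

$$\phi_j(y_j)<\gamma\quad\text{for all }j\ne i. \tag{18}$$

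For $j\ne i$, let $J_j'$ be the smallest interval containing $J_j$ and $y_j$. Apply (i) for $N-1$ agents to the slice $x_i=t$, where the optimal configuration is $y$, with the intervals $J_j'$. This gives $x'\in\mathcal K$ and $j\ne i$ with $x_j'\in J_j'$. By (17), $x_j'\notin J_j$, so $x_j'$ lies between $x_j^*$ and $y_j$. Convexity and (18) yield

$$\phi_j(x_j')\le\max\{\phi_j(x_j^*),\phi_j(y_j)\}=\phi_j(y_j)<\gamma.$$

This contradicts the definition of $\gamma$.

*Statement (ii).* If $\nabla_jf(x^*)=0$, let $J_j:=[x_j^*-\tau,x_j^*+\tau]$. Otherwise $x_j^*$ is an endpoint of $\mathcal X_j$, and we let $J_j$ be an interval of length $2\tau$ that meets $\mathcal X_j$ only at $x_j^*$. In both cases,

$$\phi_j(t)\le f(t,x_{-j}^*)\le p^*+\frac{L_j\tau^2}{2}\quad\text{for all }t\in J_j\cap\mathcal X_j. \tag{19}$$

By (i), for some $j$ there is a point of $\mathcal K$ whose $j$th coordinate $t$ lies in $J_j$. Combining (16) and (19) proves (ii). ■

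*Proof of Theorem 2:* By Lemmas 2 and 3, the set of accumulation points almost surely satisfies the hypotheses of Lemma 4. The result follows from Lemma 4(ii) and (15). ■

The accumulation set also yields bounds free of $m$ when (A5) is dropped. Part (b) below adapts the monotone best response argument for submodular games, which goes back to Topkis [11].

*Theorem 3:* Let $n=1$ and assume (A1)–(A4).

(a) Almost surely,

$$\liminf_{k\to\infty}F_k\le\frac{\sigma^2}{2}\sum_iL_i\left(1+\frac{L_i}{\mu_i}\right). \tag{20}$$

(b) Suppose also that $\nabla_if$ is nonincreasing in $x_j$ for all $j\ne i$, as happens when $f_{ij}=u_{ij}(x_i-x_j)$ with $u_{ij}$ convex. Then, almost surely,

$$\liminf_{k\to\infty}F_k\le\sigma^2\sum_iL_i\le NM\sigma^2. \tag{21}$$

*Proof:* Let $\rho_i(x):=(x_i-x_i^*)\nabla_if(x)$. Convexity gives $f(x)-p^*\le\sum_i\rho_i(x)$, so by (15) it suffices to bound all the $\rho_i$ at one point of $\mathcal K$. We use $b,d,e,v$ as in Lemma 1. By Lemmas 2 and 3, almost surely, for all $x\in\mathcal K$, $i$, and $\alpha$ there is $t$ with

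$$(b+t,x_{-i})\in\mathcal K,\qquad t^2+\alpha t\le\sigma^2. \tag{22}$$

*Part (a).* Let $x$ minimize $\Psi(x):=f(x)+\sum_i\frac{\mu_i}{2}(x_i-x_i^*)^2$ on $\mathcal K$, and fix $i$. With $\alpha:=2\nabla_i\Psi(b,x_{-i})/(L_i+\mu_i)$, we have for all $t$

$$\Psi(b+t,x_{-i})\le\Psi(b,x_{-i})+\frac{L_i+\mu_i}{2}(t^2+\alpha t).$$

Strong convexity in coordinate $i$, minimality of $x$, and (22) then give

$$vd+\mu_ied\le\Psi(x)-\Psi(b,x_{-i})\le\frac{L_i+\mu_i}{2}\sigma^2.$$

Now $\rho_i(x)=e(v+hd)$ for some $h\in[0,L_i]$. If $ed<0$, then $vd\ge0$ implies $\rho_i(x)\le0$. If $ed\ge0$, then (8) implies $\rho_i(x)\le(L_i/\mu_i)(vd+\mu_ied)$. Summing over $i$ proves (20).

*Part (b).* We first show that any $x\in\mathcal K$ can be changed in coordinate $i$ alone to a point $x'\in\mathcal K$ with $\rho_i(x')\le L_i\sigma^2$. Call this a *correction* of agent $i$. If $v=0$, use (22) with $\alpha=b-x_i^*$. Then $\rho_i(x')=h(t^2+\alpha t)\le L_i\sigma^2$ for some $h\in[0,L_i]$. If $v\ne0$, then $b$ is an endpoint of $\mathcal X_i$. Letting $\alpha\to+\infty$ for a left endpoint, or $\alpha\to-\infty$ for a right endpoint, forces $t\to0$ in (22). Since $\mathcal K$ is closed, $x':=(b,x_{-i})\in\mathcal K$, and $\rho_i(x')=(b-x_i^*)v\le0$.

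Start anywhere in $\mathcal K$ and go through the agents cyclically. Correct agent $i$ whenever $x_i>x_i^*$ and $\rho_i(x)>L_i\sigma^2$. Such a correction lowers $x_i$, because raising $x_i$ could only increase $\rho_i$. A coordinate never moves again once it is at most $x_i^*$, so the sequence converges in $\mathcal K$. After each turn of agent $i$,

$$(x_i-x_i^*)_+\nabla_if(x)\le L_i\sigma^2. \tag{23}$$

By continuity, the limit satisfies (23) for all $i$.

From this limit, repeat the procedure, now correcting agent $i$ whenever $x_i<x_i^*$ and $\rho_i(x)>L_i\sigma^2$. These corrections raise $x_i$. They preserve (23) for agent $i$ by construction, and for every $j\neq i$ because $\nabla_jf$ does not increase. By the same reasoning as before, the sequence converges to a point of $\mathcal K$ that satisfies both (23) and its counterpart for $x_i<x_i^*$. At this point $\rho_i\le L_i\sigma^2$ for all $i$. ■

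*Remark 1:* In Section II-A, place $N$ agents on a line between two stubborn agents, with penalties satisfying $1/2\le u_{ij}''\le1$. Then (1) is of order $N^3\sigma^2$, whereas (21) gives $2N\sigma^2$ under the same hypotheses. In Section II-B, for any cost and activation rule satisfying (A1)–(A3), Theorem 2 gives the level $\frac{\Delta^2}{8}\sum_iL_i$.

## V. Worst Case Networks

Two unconstrained examples mark the limits of these results. In both, a nonlinear coupling converts zero-mean errors into a push in one direction. This mechanism is known from other noisy protocols; see, e.g., the maximum-based alignment rule in [12].

### A. Two-Dimensional Variables

*Proposition 1:* Let $n=2$, let $N$ be even, and let $0<m\le\mu<L$. There is a network satisfying (A1)–(A4) with these constants, and with independent symmetric errors of norm $\sigma$, in which $F_k\ge\Gamma/16$ for all $k$. For any prescribed $M>m$, there is such a network with $F_k\ge\Gamma_0/64$ for all $k$.

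*Proof:* Split the agents into pairs, write $x_i=(s_i,y_i)$, and set $B:=(L-\mu)/4$. Give each pair, labeled $1,2$, the cost

$$\begin{aligned}&\frac m2(s_1^2+s_2^2)+\frac\mu2(y_1^2+y_2^2)+\frac{\mu-m}{2}(s_1-s_2)^2\\&\quad+\frac B2\sum_{\pm}\left[(s_2-s_1\pm y_2)_+^2+(s_1-s_2\pm y_1)_+^2\right].\end{aligned} \tag{24}$$

This cost is $m$-strongly convex, has Lipschitz gradient, and has minimum $0$ at the origin. In one agent's variables the first line has Hessian $\mu I$. The second line is convex with Hessian at most $B\operatorname{diag}(4,2)$, wherever it is defined. So $\mu$ and $L$ are valid local constants.

Let the errors be $(0,\pm\sigma)$ with equal probabilities, and start all agents at $(\bar s,\sigma)$, where $\bar s:=B\sigma/m$. If $x_2=(\bar s,\pm\sigma)$, the gradient of (24) in $x_1$ at $(\bar s,0)$ is $(m\bar s-B\sigma,0)=0$. Thus agent 1 has rational action $(\bar s,0)$, and the same holds with the roles exchanged. Every agent therefore remains in $\{(\bar s,\pm\sigma)\}$ forever, and

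$$F_k=\frac{N\sigma^2}{2}\left[\frac{B^2}{m}+B+\mu\right]\quad\text{for all }k. \tag{25}$$

Since $(L-\sqrt{L\mu})^2\le16B^2$ and $2L=8B+2\mu$, this is at least $\Gamma/16$.

For the last claim take $\mu=m$ and $B=(M-m)/8$. The outer products of the four linear forms in the second line of (24) sum to a matrix of norm 8, so (A2) holds with constant $M$. The bracket in (25) is at least $(m+8B)^2/64m=M^2/64m$. ■

Letting $m\to0$ with $\mu<L$ fixed makes (25) unbounded. Hence neither Theorem 2 nor Theorem 3(a) extends to $n=2$, even with a larger constant.

### B. Time Averages With Scalar Variables

*Proposition 2:* For $0<\epsilon\le1$, consider three scalar agents with uniform activation, independent equiprobable errors $\pm\sigma$, and cost

$$f(x)=\frac\epsilon2x_3^2+\sum_{j=1}^2u(x_j-x_3),\qquad u(t):=\frac{t^2+t_+^2}{2}.$$

Then (A1)–(A5) hold with $m=\epsilon/5$, $M=7$, and $\tau=\sigma$. Moreover,

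$$\liminf_{k\to\infty}F_k\le\frac{9\sigma^2}{2}\ \text{ a.s.},\qquad\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[F_k]\ge\frac{\sigma^2}{90m}. \tag{26}$$

*Proof:* The slopes of $u'$ lie in $[1,2]$. The value of $m$ follows from $\|x\|^2\le5x_3^2+2\sum_{j=1}^2(x_j-x_3)^2$. The value of $M$ follows because the graph Laplacian has norm 3. Theorem 2 with $(L_1,L_2,L_3)=(2,2,5)$ gives the first bound.

Agents 1 and 2 have rational action $x_3$. Let $b:=b_3(x)$ and $S_\pm:=\sum_{j=1}^2(x_j-b)_\pm$. Optimality of $b$ gives

$$\epsilon b=2S_+-S_-=\tfrac12(S_++S_-)+\tfrac32(S_+-S_-).$$

The expected one-step increment of $W:=x_1+x_2+2x_3$ is $(2b-x_1-x_2)/3=(S_--S_+)/3$. Since $S_++S_-\ge|x_1-x_2|$, it follows that

$$\epsilon\,\mathbb E[b_3(x(k))]\ge\tfrac12\mathbb E|x_1(k)-x_2(k)|-\tfrac92\,\mathbb E[W(k+1)-W(k)]. \tag{27}$$

For $k\ge1$, the latest update was made by agent 1 or 2 with probability $2/3$. Its error $\xi$ satisfies $\mathbb E|a+\xi|\ge\sigma$ for every $a$, so $\mathbb E|x_1(k)-x_2(k)|\ge2\sigma/3$. Also, (13) and (A1) give $\mathbb E|W(K)|=O(\sqrt K)$. Averaging (27) over $k$ therefore yields

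$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[b_3(x(k))]\ge\frac{\sigma}{3\epsilon}.$$

Finally, $p^*=0$ and $f(x)\ge f(x_1,x_2,b)\ge\epsilon b^2/2$. Jensen's inequality gives the lower bound $\sigma^2/18\epsilon=\sigma^2/90m$. ■

*Remark 2:* Any inequality of the form (7) with $V\ge0$ bounds the time-averaged gap. By (26), no choice of $V$ can give such an inequality with the level of Theorem 2. The level to which a scalar network keeps returning can lie below its average level by a factor of order $\kappa$.

## VI. Conclusion

We studied how conditioning affects the near optimality region of heuristic rational agents. For scalar variables with errors of width $\tau$, the optimal guarantee on the lower limit of the gap is $\frac{\tau^2}{2}\sum_iL_i$, whatever the condition number. For two-dimensional variables the condition number is unavoidable, and Theorem 1 gives the worst case level within a factor of 16 for even $N$.

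Two questions remain open. For scalar variables under the variance bound alone, we obtained a level of order $NM\sigma^2$ only when the ratios $L_i/\mu_i$ are bounded or the couplings are monotone as in Theorem 3(b). We do not know whether such a level holds for all costs of the form (2). In addition, Theorems 2 and 3 give no estimate of the time between visits.
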